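# A Short Proof of Asymptotic Normality for Spline Estimators in Varying Coefficient Models, under a Tail Condition on the Errors

Claude

*Autonomous unpublished manuscript*

*Abstract:* Huang, Wu and Zhou (2004) stated that least squares spline estimators in a varying coefficient model for longitudinal data are asymptotically normal. We give a short proof, under their design and growth conditions and a uniform integrability condition on the errors. The proof rests on one elementary lemma and uses neither a spline basis nor concentration of a Gram matrix. The integrability condition is absent from the published statement, which we show to be false without some such condition. Under the published hypotheses alone, normality is equivalent to Lindeberg's condition. The same lemma leads to the published results on consistency, rates and bias with no added assumption.

*Key words and phrases:* Central limit theorem, least squares, Lindeberg condition, longitudinal data, polynomial splines.

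## 1. Introduction

In a longitudinal study, subject $i=1,\dots,n$ is examined at times $t_{i1},\dots,t_{in_i}$ in a compact interval $\mathcal T$. The varying coefficient model links the response to a covariate vector $X(t)\in\mathbb R^{L+1}$, $L\ge0$, by

$$Y(t)=X(t)'\beta(t)+\epsilon(t),\qquad t\in\mathcal T,\tag{1.1}$$

where the error process $\epsilon$ is centered and independent of $X$. The subjects carry independent copies of $(X,\epsilon)$, and measurements within a subject may be strongly dependent.

Huang, Wu and Zhou (2004), henceforth HWZ, estimate $\beta$ by least squares over spline spaces. Their main result, Theorem 3, asserts asymptotic normality. Its proof uses the stability of the B-spline basis, Bernstein's inequality for each entry of the Gram matrix, and the band structure of that matrix to show that the empirical and theoretical norms are close. It then bounds the sandwich variance in coordinates. In later work on series regression without repeated measurements, Belloni, Chernozhukov, Chetverikov and Kato (2015) control the Gram matrix by the noncommutative Khinchin inequality, and Chen and Christensen (2015) by Tropp's matrix inequality. That route is shorter on the page, but the matrix inequality carries the difficulty.

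We show that the two norms need not be close. It is enough that a spline which is large somewhere has a large empirical norm. On a single knot interval this is a question of fixed dimension, and Markov's inequality with a crude net settles it. After rescaling, any linear functional of the estimation error is then a sum of independent averages of errors whose total variance diverges. The whole proof is in Appendices A.1–A.3, and the only limit theorem it quotes is Lindeberg's.

The published statement needs a correction. HWZ deduce Lindeberg's condition from the fact that each subject has a negligible share of the variance. This step requires uniform integrability, which their conditions do not provide, and **their Theorem 3 is false as printed** (Proposition 2). We keep their conditions, growth rates and conclusion, and add a tail condition (C7). It is weaker than uniform integrability of the squared standardized error sums, the natural assumption that justifies their step. Related conditions appear in Huang (2003), Belloni et al. (2015), Chen and Christensen (2015) and, for clustered samples, Hansen and Lee (2019).

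The ingredients have precedents. The projection viewpoint and the comparison of norms cell by cell follow Huang (2003); for piecewise polynomials see also Cattaneo and Farrell (2013) and Storn (2026). That lower bounds for random quadratic forms are cheaper than two-sided bounds is the theme of Koltchinskii and Mendelson (2015) and Oliveira (2016). Inequalities of this one-sided type are studied by Limonova, Malykhin and Temlyakov (2024). The net argument is standard (Vershynin (2018, Chapter 4)), and the use of measurement error to bound the variance from below is taken from HWZ.

Section 2 defines the estimator, Section 3 states the theorems, and Section 4 examines the tail condition. Proofs are collected in the Appendix.

## 2. The Estimation Method

For $l=0,\dots,L$, let $\mathbb G_l$ be a space of splines on $\mathcal T$ with dimension $K_l$ and fixed degree at most $d$. Its knot intervals are assumed to have lengths between two fixed positive multiples of $1/K_l$. This covers the equally spaced knots of HWZ, and the knots may differ with $l$. Put $\mathbb G=\mathbb G_0\times\dots\times\mathbb G_L$.

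Write $Y_{ij}$, $X_{ij}$ and $\epsilon_{ij}$ for the values of subject $i$ at time $t_{ij}$. With the weights used in the theory of HWZ, the estimator $\hat\beta$ minimizes

$$\sum_{i=1}^n\frac1{n_i}\sum_{j=1}^{n_i}\{Y_{ij}-X_{ij}'g(t_{ij})\}^2,\qquad g\in\mathbb G.\tag{2.1}$$

Let $\mathcal X=\{(X_{ij},t_{ij})\}$ be the design and let $\tilde\beta=E(\hat\beta\mid\mathcal X)$. Throughout, "var" is conditional on $\mathcal X$.

## 3. Asymptotic Theory

Set $K=\max_lK_l$ and $m=\max_in_i$. Either may stay bounded or grow with $n$. Let $\rho_n=\max_l\inf_{g\in\mathbb G_l}\sup_t|\beta_l(t)-g(t)|$. We number the theorems as HWZ do, and the first six conditions are theirs.

**(C1)** The $t_{ij}$ are i.i.d., independent of the processes, with a density $f_T$ bounded above and away from zero.

**(C2)** The eigenvalues of $\Sigma(t)=E[X(t)X(t)']$ lie in a fixed compact subset of $(0,\infty)$.

**(C3)** For some constant $M$, $|X(t)|\le M$ for all $t$.

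**(C4)** For some constant $V$, $E\epsilon(t)^2\le V$ for all $t$.

**(C5)** The ratio $K/\min_lK_l$ is bounded.

**(C6)** $\epsilon=\epsilon^{(1)}+\epsilon^{(2)}$ for two independent centered processes, and the values of $\epsilon^{(2)}$ at distinct times are independent with variance $\sigma^2>0$.

Call $W=\sum_{j=1}^r\theta_j\epsilon(s_j)$ an *error average* if the times $s_j$ are distinct, $r\le\sup_n m$ and $\sum_j|\theta_j|\le1$. The added condition is used only for normality.

**(C7)** There is a function $\tau$, decreasing to zero at infinity, such that $E[W^21\{|W|>R\}]\le\tau(R)\,EW^2$ for every error average $W$ and every $R>0$.

**Theorem 1** (Consistency). *Assume (C1)–(C5) and $K\log K/n\to0$. With probability tending to one, (2.1) has a unique minimizer. If also $\rho_n\to0$, then $\|\hat\beta-\beta\|_{L_2}\to0$ in probability.*

**Theorem 2** (Rates). *Assume (C1)–(C5) and $K\log K/n\to0$. Then*

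$$\|\tilde\beta-\beta\|_{L_2}=O_P(\rho_n),\qquad\|\hat\beta-\tilde\beta\|_{L_2}^2=O_P\Big(\frac1n+\frac K{n^2}\sum_i\frac1{n_i}\Big).$$

Let $\lambda$ be a nonzero linear functional on $\mathbb G$, possibly depending on $n$ and $\mathcal X$. Since $\hat\beta-\tilde\beta$ is linear in the errors, we can write

$$\lambda(\hat\beta-\tilde\beta)\big/\{\operatorname{var}\lambda(\hat\beta)\}^{1/2}=Z_1+\dots+Z_n,\tag{3.1}$$

where $Z_i$ collects the terms of subject $i$.

**Theorem 3** (Asymptotic normality). *Assume (C1)–(C6), $K\log K/n\to0$ and $Km/n\to0$.*

*(i) There is a constant $C$ such that, with probability tending to one, every nonzero $\lambda$ has $\operatorname{var}\lambda(\hat\beta)>0$ and $\max_i\operatorname{var}Z_i\le CKm/n$.*

*(ii) If (C7) also holds, then (3.1) converges in distribution to $N(0,1)$. In particular, for $t\in\mathcal T$ and $l=0,\dots,L$,*

$$\{\operatorname{var}\hat\beta(t)\}^{-1/2}\{\hat\beta(t)-\tilde\beta(t)\}\xrightarrow{d}N(0,I),\qquad\frac{\hat\beta_l(t)-\tilde\beta_l(t)}{\{\operatorname{var}\hat\beta_l(t)\}^{1/2}}\xrightarrow{d}N(0,1).$$

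The next two results show when $\tilde\beta_l$ may be replaced by $\beta_l$.

**Theorem 4** (Bias). *Assume (C1)–(C5) and $K\log K/n\to0$. Then $\sup_t|\tilde\beta(t)-\beta(t)|=O_P(\rho_n)$.*

**Corollary 1.** *Assume (C1)–(C6) and $K\log K/n\to0$. If $\rho_n=O(K^{-2})$ and $K^5/(nm)\to\infty$, then $\sup_t|\tilde\beta_l(t)-\beta_l(t)|/\{\operatorname{var}\hat\beta_l(t)\}^{1/2}=o_P(1)$ for each $l$.*

The bound $\rho_n=O(K^{-2})$ holds when the $\beta_l$ have bounded second derivatives and the splines have degree at least one (Schumaker (1981, Theorem 6.27)).

**Remark 3.1.** Theorem 3 remains true if (C1) is replaced by the fixed design condition of HWZ. That is, the times are nonrandom and distinct within subjects, and $n^{-1}\sum_in_i^{-1}\sum_jg(t_{ij})^2$ is at least a fixed positive multiple of $\|g\|_{L_2}^2$ on each $\mathbb G_l$. See Appendix A.7.

## 4. The Tail Condition

Condition (C7) holds in the usual error models.

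**Proposition 1.** *Under (C4) and (C6), each of the following implies (C7).*

*(a) The variables $W^2/EW^2$, for nonzero error averages $W$, are uniformly integrable.*

*(b) The $n_i$ are bounded and the $\epsilon(t)^2$ are uniformly integrable.*

*(c) The process $\epsilon^{(1)}$ is Gaussian or uniformly bounded, and the $\epsilon^{(2)}(t)^2$ are uniformly integrable.*

Condition (a) justifies the Lindeberg step in Lemma A.8 of HWZ. Some such assumption is unavoidable, and a moment bound of fixed order cannot replace it.

**Proposition 2.** *For each integer $q\ge2$ there is a model satisfying (C1)–(C6), $K\log K/n\to0$, $Km/n\to0$ and $\sup_tE|\epsilon(t)|^q<\infty$, in which*

$$\{\hat\beta_0(0)-\tilde\beta_0(0)\}\big/\{\operatorname{var}\hat\beta_0(0)\}^{1/2}\to0\quad\text{in probability}.$$

*For $q=2$ there is also such a model with $n_i\equiv1$ in which the limit is instead $N(0,1/2)$.*

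The cases in which the published conclusion holds can be described exactly.

**Proposition 3.** *Assume (C1)–(C6), $K\log K/n\to0$ and $Km/n\to0$. Then (3.1) converges in distribution to $N(0,1)$ if and only if, for every $\delta>0$,*

$$\sum_iE[Z_i^21\{|Z_i|>\delta\}\mid\mathcal X]\to0\quad\text{in probability}.\tag{4.1}$$

## Appendix. Proofs

### A.1. Notation

We write $a\lesssim b$ if $a\le Cb$, with $C$ depending only on $\mathcal T$, $d$, $L$ and the constants in the assumptions. The Euclidean norm is $|\cdot|$, and $\|g\|_\infty=\sup_t|g(t)|$. Put

$$\langle f,g\rangle=\sum_i\frac1{n_i}\sum_j\{X_{ij}'f(t_{ij})\}\{X_{ij}'g(t_{ij})\},\qquad Q(g)=\langle g,g\rangle,$$

and let $Q_I(g)$ be the part of $Q(g)$ with $t_{ij}\in I$.

Let $\mathcal P$ be the space of $\mathbb R^{L+1}$-valued polynomials of degree at most $d$. Its dimension $D$ is fixed. For intervals $I\subset J$ with $|I|\gtrsim|J|$,

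$$\int_I|p|^2\gtrsim|I|\sup_J|p|^2,\qquad p\in\mathcal P.\tag{A.1}$$

Indeed, rescaling $I$ to $[0,1]$ puts $J$ inside a fixed interval, and all norms on $\mathcal P$ are equivalent.

### A.2. A lower bound for the empirical norm

**Lemma A.1.** *Assume (C1)–(C3), (C5) and $K\log K/n\to0$. There are events $\Omega_n$, determined by $\mathcal X$, with $P(\Omega_n)\to1$, on which*

$$Q_J(g)\gtrsim(n/K)\sup_Jg_l^2$$

*for all $g\in\mathbb G$, all $l$ and all knot intervals $J$ of $\mathbb G_l$. In particular, on $\Omega_n$,*

$$Q(g)\gtrsim(n/K)\|g\|_\infty^2,\qquad g\in\mathbb G.\tag{A.2}$$

**Proof.** Fix $l$ and $J$. By (C5), the knots of the other spaces cut $J$ into a bounded number of pieces. Let $I$ be the longest, so that $|I|\gtrsim|J|\gtrsim1/K$. On $I$, each $g\in\mathbb G$ agrees with some $p\in\mathcal P$, and $p_l=g_l$ on all of $J$. Define

$$\|p\|=\sup_J|p|,\qquad N(p)=\{Q_I(p)/(nM^2)\}^{1/2}.$$

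Then $N$ is a seminorm and $N(p)\le\|p\|$. It suffices to show that $N\gtrsim K^{-1/2}$ on the unit sphere of $\mathcal P$.

Fix $p$ on this sphere. Then $nN(p)^2=\sum_iq_i$, where the subjects' contributions $q_i$ are independent and lie in $[0,1]$. By (C1), (C2) and (A.1), there is a constant $c>0$ such that

$$Eq_i=M^{-2}\int_Ip'\Sigma p\,f_T\ge16\eta^2,\qquad\eta=cK^{-1/2}.$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, Markov's inequality gives

$$P\{N(p)\le2\eta\}\le e^{4n\eta^2}\prod_iEe^{-q_i}\le e^{4n\eta^2}(1-8\eta^2)^n\le e^{-4n\eta^2}.\tag{A.3}$$

Take a maximal $\eta$-separated subset of the sphere. It has at most $(1+2/\eta)^D$ points, because the open balls of radius $\eta/2$ about them are disjoint and lie in a ball of radius $1+\eta/2$. Every point of the sphere is within $\eta$ of this subset. So if $N>2\eta$ on the subset, then $N>\eta$ on the sphere. There are $O(K)$ pairs $(l,J)$, and hence the probability of any failure is

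$$O\big(K^{1+D/2}e^{-4c^2n/K}\big)\to0.\qquad\square$$

### A.3. Proof of Theorem 3: Asymptotic normality

Condition on a design in $\Omega_n$ whose times are distinct, as they are almost surely. By (A.2), $\langle\cdot,\cdot\rangle$ is an inner product on $\mathbb G$. Thus $\hat\beta$ is unique, and the normal equations give

$$\langle\hat\beta-\tilde\beta,g\rangle=\sum_iS_i(g),\qquad S_i(g)=\frac1{n_i}\sum_jX_{ij}'g(t_{ij})\,\epsilon_{ij},\qquad g\in\mathbb G.\tag{A.4}$$

Write $\lambda=\langle\cdot,h\rangle$ with $0\ne h\in\mathbb G$. Then $\lambda(\hat\beta-\tilde\beta)=\sum_iS_i(h)$ is a sum of independent centered terms. By (C6), its variance $s^2$ satisfies

$$s^2\ge\sigma^2\sum_i\frac1{n_i^2}\sum_j\{X_{ij}'h(t_{ij})\}^2\ge\frac{\sigma^2}mQ(h).\tag{A.5}$$

Multiplying $\lambda$ by a positive number does not change (3.1), so we may take $\|h\|_\infty=1/M$. Each $S_i(h)$ is now an error average, and so has variance at most $V$. On the other hand, (A.2) and (A.5) give

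$$s^2\gtrsim n/(Km)\to\infty.$$

Since $Z_i=S_i(h)/s$, this proves (i). Under (C7), for every $\delta>0$,

$$\sum_iE[Z_i^21\{|Z_i|>\delta\}\mid\mathcal X]\le\tau(\delta s)\sum_i\operatorname{var}Z_i=\tau(\delta s)\to0.$$

Lindeberg's theorem therefore applies along every sequence of such designs. So the conditional distribution function of (3.1), at any point, converges to the normal one uniformly over these designs. As $P(\Omega_n)\to1$, the unconditional limit is $N(0,1)$.

The functionals $g\mapsto a'g(t)$ with $a\ne0$ are nonzero because $\mathbb G$ contains the constants. Hence $\operatorname{var}\hat\beta(t)$ is nonsingular. Taking $\lambda(g)=g_l(t)$ gives the scalar limit. Taking $\lambda(g)=a'\{\operatorname{var}\hat\beta(t)\}^{-1/2}g(t)$ for unit vectors $a$ gives the vector limit, by the Cramér–Wold device. $\square$

### A.4. Proofs of Theorems 1 and 2: Consistency and rates

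Work on $\Omega_n$, where uniqueness follows from (A.2). Summing the bounds of Lemma A.1 over $J$ and $l$ gives $Q(g)\gtrsim n\|g\|_{L_2}^2$ on $\mathbb G$.

Choose $g^*\in\mathbb G$ with $\|\beta-g^*\|_\infty\lesssim\rho_n$. Since $\tilde\beta-g^*$ is the $\langle\cdot,\cdot\rangle$-projection of $\beta-g^*$ onto $\mathbb G$,

$$n\|\tilde\beta-g^*\|_{L_2}^2\lesssim Q(\tilde\beta-g^*)\le Q(\beta-g^*)\lesssim n\rho_n^2.$$

This gives the first rate.

For each $l$ and each knot interval of $\mathbb G_l$, take an $L_2$-orthonormal basis of the polynomials of degree at most $d$ on that interval. Place these functions in coordinate $l$ and extend them by zero. We obtain $O(K)$ orthonormal functions $\phi_k$ whose span contains $\mathbb G$, with $(\int|\phi_k|)^2\lesssim1/K$. For $e=\hat\beta-\tilde\beta$ and $S=\sum_iS_i$, (A.4) gives

$$n\|e\|_{L_2}^2\lesssim Q(e)=S(e)\le\|e\|_{L_2}\Big\{\sum_kS(\phi_k)^2\Big\}^{1/2}.$$

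By (C1), (C3) and (C4),

$$ES(\phi_k)^2\lesssim\sum_i\frac1{n_i^2}\sum_{j,j'}E\{|\phi_k(t_{ij})|\,|\phi_k(t_{ij'})|\}\lesssim\sum_i\Big(\frac1{n_i}+\frac1K\Big).$$

Summing over $k$ and applying Markov's inequality gives the second rate. Consistency follows because $K/n\to0$. $\square$

### A.5. Proofs of Theorem 4 and Corollary 1: Bias

Only here do we use B-splines, through the following facts (DeVore and Lorentz (1993, Chapter 5)). The B-splines $B_{lk}$ of $\mathbb G_l$ are nonnegative and sum to one. Each is supported on at most $d+1$ adjacent knot intervals, and at most $d+1$ are nonzero on any knot interval. Also $\|\sum_k\gamma_kB_{lk}\|_{L_2}^2\gtrsim|\gamma|^2/K$. For $\nu=(l,k)$, let $B_\nu\in\mathbb G$ have $B_{lk}$ in coordinate $l$ and zero elsewhere.

The variable $a_\nu=\sum_in_i^{-1}\sum_jB_{lk}(t_{ij})$ is a sum of independent terms in $[0,1]$, and $Ea_\nu\lesssim n/K$. Since $e^x\le1+2x$ on $[0,1]$, we have $P(a_\nu>2Ea_\nu+n/K)\le e^{-n/K}$. We may therefore shrink $\Omega_n$ so that $\max_\nu a_\nu\lesssim n/K$ on it.

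The matrix $A=(\langle B_\nu,B_{\nu'}\rangle)$ then has absolute row sums at most $b=Cn/K$. Its eigenvalues are $\gtrsim n/K$, because $Q(g)\gtrsim n\|g\|_{L_2}^2$. Hence $H=I-A/b$ has spectral norm at most a constant $\vartheta<1$.

We now use the band matrix idea of Demko (1977). An entry of $H^r$ vanishes unless the two supports are within distance $O(r/K)$. Each row of $H^r$ thus has $O(r+1)$ nonzero entries, each of modulus at most $\vartheta^r$. So $A^{-1}=b^{-1}\sum_{r\ge0}H^r$ has absolute row sums $O(K/n)$.

The coefficient vector of $\tilde\beta-g^*$ is $A^{-1}$ applied to the vector with entries $\langle\beta-g^*,B_\nu\rangle=O(\rho_na_\nu)$. Its entries are therefore $O(\rho_n)$. Theorem 4 follows because the B-splines sum to one.

For the corollary, let $h$ represent $\lambda(g)=g_l(t)$, without rescaling. Choose $\nu=(l,k)$ with $B_{lk}(t)\ge1/(d+1)$. Then

$$1\lesssim\langle B_\nu,h\rangle^2\le Q(B_\nu)Q(h)\lesssim(n/K)Q(h).$$

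By (A.5), $\operatorname{var}\hat\beta_l(t)\gtrsim K/(nm)$ uniformly in $t$. The supremum in the corollary is thus $O_P(\rho_n(nm/K)^{1/2})=o_P(1)$. $\square$

### A.6. Proofs of Propositions 1–3

**Proof of Proposition 1.** Part (a) follows from $EW^2\le V$.

For (b), let $\omega(R)=\sup_tE[\epsilon(t)^21\{|\epsilon(t)|>R\}]$. We have $|W|\le(\sum_j|\theta_j|)\max_j|\epsilon(s_j)|$ and $(\sum_j|\theta_j|)^2\le r\sum_j\theta_j^2\le rEW^2/\sigma^2$. Hence $E[W^21\{|W|>R\}]\le r^2\sigma^{-2}\omega(R)EW^2$, and $r$ is bounded.

For (c), split $W=W_1+W_2$ according to (C6). Then $EW_k^2\le EW^2$ and

$$W^21\{|W|>R\}\le4\sum_{k=1}^2W_k^21\{|W_k|>R/2\},$$

so it suffices to prove the bound in (C7) for each part. It is immediate for $W_1$, which is either uniformly bounded or Gaussian with variance at most $V$. For $W_2$, define $\omega$ from $\epsilon^{(2)}$. Truncating each measurement error at $R/4$ and centering gives $W_2=W'+W''$, with $|W'|\le R/2$ and $E(W'')^2\le\omega(R/4)EW_2^2/\sigma^2$. On $\{|W_2|>R\}$ we have $|W_2|\le2|W''|$, which gives the bound. $\square$

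**Proof of Proposition 2.** Take uniform times on $[0,1]$, $L=0$, $X\equiv1$, $\beta\equiv0$, and piecewise constant splines on $K$ equal intervals. Let the measurement errors be $N(0,1)$. With a symmetric random sign $\zeta$ and an independent $U$ uniform on $[0,1]$, set $\epsilon^{(1)}(0)=0$ and

$$\epsilon^{(1)}(s)=\zeta s^{-3}1\{U\le s^{3q}\},\qquad s>0.$$

Then $E|\epsilon^{(1)}(s)|^q\le1$. With $K=\lfloor n^{1/(3q-1)}\rfloor$ and $n_i\equiv m=K^{3q-4}$, all the stated hypotheses hold.

The estimate $\hat\beta_0(0)$ is the mean of the observations in $[0,1/K)$. The standardized statistic is therefore

$$(T_1+T_2)/(v_1+v_2)^{1/2},$$

where $T_k$ is the sum of $\epsilon^{(k)}$ over these observations and $v_k=\operatorname{var}T_k$. Here $P(T_1\ne0)\le nK^{-3q}\to0$, and $T_2/v_2^{1/2}$ is standard normal.

The covariance $(ss')^{-3}\min(s,s')^{3q}$ of $\epsilon^{(1)}$ is nonnegative, and it is at least $2^{-3q}K^{6-3q}$ for $s,s'\in[1/(2K),1/K)$. If subject $i$ has $r_i$ times in that interval, then

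$$v_1\ge2^{-3q}K^{6-3q}\sum_ir_i^2\ge2^{-3q}K^{6-3q}\Big(\sum_ir_i\Big)^2\Big/n.$$

Both $v_2$ and $\sum_ir_i$ are binomial counts with means of order $nm/K\to\infty$. So, with probability tending to one, $v_1/v_2$ is at least a constant times $K^{5-3q}m=K$. The statistic thus tends to zero in probability.

If instead $q=2$ and $n_i\equiv1$, with the same $K$, then $v_1=v_2$ and the limit is $N(0,1/2)$. $\square$

The choice $L=0$ is only for brevity. Add a time-invariant Bernoulli$(1/2)$ covariate with $\mathbb G_1=\mathbb G_0$, and the same calculation applies to the subjects whose covariate is zero.

**Proof of Proposition 3.** Sufficiency is Lindeberg's theorem, applied conditionally along subsequences. For necessity we adapt the classical argument of Feller. Let $\psi(x)=\cos x-1+x^2/2$, which is positive for $x\ne0$. For $u>0$ put

$$\Delta=\sum_iE[\psi(uZ_i)\mid\mathcal X]\in[0,u^2/2],\qquad\Gamma=\sum_iE[\sin uZ_i-uZ_i\mid\mathcal X].$$

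The numbers $z_i=E[e^{\mathrm iuZ_i}-1\mid\mathcal X]$ satisfy $|z_i|\le u^2\operatorname{var}Z_i/2$. By Theorem 3(i), $|\prod_i(1+z_i)-\exp\sum_iz_i|\le\sum_i|z_i|^2\to0$ uniformly on $\Omega_n$. There, the conditional characteristic function of (3.1) has real part $e^{-u^2/2}e^\Delta\cos\Gamma+o(1)$.

Comparing orders at zero and infinity shows that $(x-\sin x)^2\lesssim x^2\psi(x)$. The Cauchy–Schwarz inequality then gives $\Gamma^2\lesssim u^2\Delta$. Fix $u\le1$ so small that $\Gamma^2\le\Delta/2$. Then

$$e^\Delta\cos\Gamma\ge(1+\Delta)(1-\Delta/4)\ge1+\Delta/2.$$

Convergence to $N(0,1)$ therefore forces $E[\Delta1_{\Omega_n}]\to0$. Since $\psi(ux)/x^2$ is bounded away from zero for $|x|>\delta$, (4.1) follows. $\square$

### A.7. Proof of Remark 3.1

Only (A.2) needs a new proof. The knots of all the spaces together divide $\mathcal T$ into $O(K)$ cells $I$. On $\mathcal P$ put $\|p\|_I=\sup_I|p|$, $N_I=\{Q_I/(nM^2)\}^{1/2}$ and $\bar N_I=(EN_I^2)^{1/2}$. Both seminorms are at most $\|\cdot\|_I$. Let $\eta=cK^{-1/2}$ for a fixed $c>0$.

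The event $N_I(p)<\bar N_I(p)/2-\eta$ is empty unless $\bar N_I(p)>2\eta$. In that case the calculation in (A.3) bounds its probability by $e^{-n\bar N_I(p)^2/4}\le e^{-n\eta^2}$. The same net argument shows that, with probability tending to one,

$$N_I(p)\ge\bar N_I(p)/2-3\eta\|p\|_I\qquad\text{for all }I\text{ and all }p\in\mathcal P.$$

For $g\in\mathbb G$, the design condition and (C2) give $\sum_I\bar N_I(g)^2\gtrsim\|g\|_{L_2}^2$. Applying (A.1) to each coordinate on its own knot intervals gives $\sum_I\|g\|_I^2\lesssim K\|g\|_{L_2}^2$. For $c$ small enough, the triangle inequality in $\ell_2$ now yields

$$Q(g)\gtrsim n\|g\|_{L_2}^2\gtrsim(n/K)\|g\|_\infty^2.\qquad\square$$
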